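\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Lag}{\mathcal L}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\|#1\|}

\title{\LARGE\bf Prescribed Performance and Exact Arrival by a Deadline\\ for General Smooth Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A continuous-time primal--dual algorithm that needs no second derivatives
is shown to achieve prescribed performance on every smooth convex program
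with finite optimal value. Neither strong convexity nor Slater's condition
is assumed. Each component of the stationarity residual, each constraint
violation, and each multiplier--slack product stays below its own bound.
A bound may be any positive continuous function that initially exceeds
the error, including one that vanishes at a finite deadline. Whenever a
Karush--Kuhn--Tucker (KKT) pair exists, the primal--dual trajectory has
finite length and reaches a KKT pair exactly, before the deadline and with
bounded velocity. No error bound is assumed, and no curvature or Lipschitz
constant has to be known. These results strengthen a recent theorem of
Gkesoulis et al., which gives asymptotic convergence for strongly convex,
strictly feasible problems and bounds with positive limits. The
solvability hypotheses that remain are necessary for any algorithm.
\end{abstract}

\section{Introduction}
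Primal--dual flows are a standard tool for constrained convex optimization
\cite{feijer2010,tang2020}. Strong convexity can be avoided by adding
filtered copies of the variables \cite{you2020}, vanishing anchors
\cite{suh2023,bot2024}, or inertia \cite{he2026}. The resulting guarantees
concern convergence and its rate. They do not let the designer assign a
transient bound to each optimality error.

Such bounds are the subject of prescribed performance control
\cite{bechlioulis2014}, which was applied to gradient and pseudogradient
errors in \cite{sun2023}. The work closest to the present one is that of
Gkesoulis, Psillakis, Karras, Bechlioulis, and Valavanis \cite{source}.
Their Theorem~1 provides a first-order flow that keeps stationarity,
constraint violation, and one aggregate complementarity measure within
prescribed bounds. It assumes a strongly convex objective and a Slater
point. The bounds must be nonincreasing, with bounded slopes and positive
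limits. Convergence is asymptotic, and the multiplier is shown to converge
when the optimal one is unique.

Exact convergence by a given time has been obtained from first-order flows
under strong monotonicity-type conditions \cite{garg2019} or exponential
stability \cite{ozaslan2024}. General convex programs are solved in fixed
time in \cite{wu2025} by a Newton-based flow. The prescribed-time method
of \cite{mudrik2026} also uses Hessians, and it reaches a smoothed
Karush--Kuhn--Tucker (KKT) point under strong monotonicity and Slater's
condition. None of these works assigns separate bounds to the errors.

Arrival in finite time with bounded velocity requires a path of finite
length, which does not follow from convergence \cite{ryu2026}. Gradient
and proximal trajectories of a convex function with a minimizer have
finite length because they are self-contracted
\cite{manselli1991,daniilidis2015}; this is used for finite termination in
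\cite{richtarik2026}. Primal--dual trajectories can rotate, so that
argument does not apply to them directly.

This paper gives a new algorithm that retains the guarantees of
\cite[Theorem~1]{source} and extends them in three ways.
\begin{itemize}
\item Prescribed performance is achieved without strong convexity or any
constraint qualification. The bounds are arbitrary positive continuous
functions, and complementarity is prescribed for each constraint.
\item If a KKT pair exists, the decision variable and the multiplier
converge along a path of finite length, even if neither solution is
unique. To the author's knowledge, finite length has not been proved
before for a primal--dual flow on this whole class of problems.
\item Under the same hypothesis, a KKT pair is reached exactly before any
chosen deadline, with bounded velocity and with all transient bounds
respected.
\end{itemize}
Sections~\ref{sec:problem}--\ref{sec:design} present the setting and the
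algorithm. The two theorems are proved in Sections~\ref{sec:analysis}
and~\ref{sec:arrival}. Section~\ref{sec:examples} shows which hypotheses
cannot be removed.

\noindent\textit{Notation:}
We write $u_+:=\max\{u,0\}$, $\norm{\cdot}$ for the Euclidean norm,
$\dist$ for the distance to a set, and $\col$ for stacking. Scalar
functions act on vectors entry by entry. With $N:=n+m$, a vector
$y\in\R^N$ has blocks $y_x\in\R^n$ and $y_\lambda\in\R^m$. In proofs, $C$
is a finite constant that does not depend on time and may change between
occurrences.

\section{Problem formulation}\label{sec:problem}
For integers $n,m\geq1$, the problem of interest is
\begin{equation}\label{eq:problem}
 \underset{x\in\R^n}{\operatorname{minimize}}\ f(x)
 \quad\text{subject to}\quad g(x)\leq0,
\end{equation}
where $g:=\col(g_1,\ldots,g_m)$. Let $z:=\col(x,\lambda)$ range over
$Z:=\R^n\times\R^m_{\geq0}$, and put
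\begin{gather*}
 \Lag(x,\lambda):=f(x)+\lambda^\top g(x),\qquad
 r(z):=\nabla_x\Lag(x,\lambda),\\
 F(z):=\col(r(z),-g(x)).
\end{gather*}
The violation is $g^+(x):=(g(x))_+$ and the slack is $s(x):=(-g(x))_+$.

\begin{assumption}\label{ass:convex}
The functions $f,g_i:\R^n\to\R$ are convex and have locally Lipschitz
gradients.
\end{assumption}
\begin{assumption}\label{ass:approx}
$\inf_{z\in Z}(\norm{r(z)}+\norm{g^+(x)})=0$.
\end{assumption}

Denote the set of optimizers by $\mathcal X^\star$ and the KKT set by
\[
 \K:=\{z\in Z: r(z)=0,\ g(x)\leq0,\ \lambda^\top g(x)=0\}.
\]
Both may be empty. Since $\Lag$ is convex--concave on $Z$, the map $F$ is
monotone there:
\begin{equation}\label{eq:monotone}
 (F(z)-F(y))^\top(z-y)\geq0,\qquad z,y\in Z.
\end{equation}

Assumption~\ref{ass:approx} holds whenever \eqref{eq:problem} has a finite
optimal value $f^\star$. To see this, let $x_\theta$ minimize
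$f_\theta:=f+\frac\theta2\norm{\cdot}^2$ over the feasible set, for
$\theta>0$. A fixed feasible point $y$ gives
$\frac\theta2\norm{x_\theta}^2\leq f_\theta(y)-f^\star$, so
$\theta x_\theta\to0$ as $\theta\to0$. Next let $x_{\theta,c}$ minimize
$f_\theta+\frac c2\norm{g^+}^2$ over $\R^n$. As $c\to\infty$, these points
are bounded because $f_\theta$ is coercive, and their cluster points are
feasible with $f_\theta\leq f_\theta(x_\theta)$. Hence
$x_{\theta,c}\to x_\theta$. The multiplier $cg^+(x_{\theta,c})$ gives
$r=-\theta x_{\theta,c}$, which proves the claim.

\section{Prescribed performance specifications}\label{sec:specifications}
Let $S(z):=\sum_i\lambda_is_i(x)^2$ be the aggregate measure of
\cite{source}. The regulated errors are the $n+2m+1$ functions
\begin{equation}\label{eq:errors}
 |r_j(z)|,\qquad g_i^+(x),\qquad \lambda_is_i(x),\qquad\sqrt{S(z)},
\end{equation}
which we enumerate as $e_\ell(z)$. Their common zero set in $Z$ is $\K$.

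Fix a horizon $T\in(0,\infty]$, and let $\mathcal P_T$ consist of all
continuous functions $[0,T)\to(0,\infty)$. Such functions may oscillate
and may tend to zero at any rate as $t\to T$. An initial state
$z_0=\col(x_0,\lambda_0)\in Z$ is admissible for given
$\rho_\ell\in\mathcal P_T$ if
\begin{equation}\label{eq:initial}
 e_\ell(z_0)<\rho_\ell(0)\qquad\text{for all }\ell.
\end{equation}
The specification is $e_\ell(z(t))<\rho_\ell(t)$ for all $\ell$ and all
$t\in[0,T)$.

The performance functions enter the algorithm through a margin $\eta>0$
and a continuous rate $\alpha:[0,T)\to(0,\infty)$. With
$A(t):=\int_0^t\alpha$, these must satisfy, for all $\ell$ and $t$,
\begin{equation}\label{eq:rate}
 (e_\ell(z_0)+\eta)e^{-A(t)/2}<\rho_\ell(t),\quad
 \lim_{t\to T}A(t)=\infty.
\end{equation}
Condition \eqref{eq:initial} always permits such a choice. Take
$\eta<\min_\ell(\rho_\ell(0)-e_\ell(z_0))$. If the $\rho_\ell$ are $C^1$,
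take any positive continuous
$\alpha\geq2\max_\ell(-\dot\rho_\ell/\rho_\ell)$ with divergent integral.
Otherwise, apply this rule to positive $C^1$ minorants of the $\rho_\ell$
whose initial values exceed $e_\ell(z_0)+\eta$.

\section{Primal--dual algorithm}\label{sec:design}
Besides $z$, the state contains an anchor $a\in\R^N$ and a scale
$\sigma>0$. Write $d:=z-a$. The anchor acts through the $C^1$ saturation
\[
 \varphi(u):=\begin{cases}u,&|u|\leq1,\\
 \sgn(u)(2-1/|u|),&|u|>1.\end{cases}
\]
Its slope at $u$ lies in $[(1+u^2)^{-1},1]$, and
\begin{equation}\label{eq:sat}
 |\varphi(u)|\leq\min\{2,|u|\},\qquad
 \varphi(d)^\top d\geq2\norm d-N.
\end{equation}
The initial errors are offset as follows. Set
\[
 \kappa:=\frac{\eta}{\sqrt m\,(8+4\norm{\lambda_0})},\quad
 F_0:=\col(r(z_0),-g^+(x_0)).
\]
Let $h_i(\lambda_i):=\lambda_{0,i}/\max\{\lambda_{0,i},\lambda_i\}$ if
$\lambda_{0,i}>0$, and $h_i:=0$ otherwise. Define
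\begin{equation}\label{eq:offset}
 \begin{aligned}
 q_i(\lambda_i)&:=2-(2+s_i(x_0)/\kappa)h_i(\lambda_i),\\
 p(z)&:=-F_0/\kappa+\col(0,q(\lambda)).
 \end{aligned}
\end{equation}
Each $q_i$ is nondecreasing, so $p$ is monotone. It is also Lipschitz, and
$\norm p\leq\bar p:=\norm{F(z_0)}/\kappa+2\sqrt m$.
The scaled error is
\begin{equation}\label{eq:xi}
 \xi:=\frac{F(z)}{\kappa\sigma}+\varphi(d)+\sigma p(z).
\end{equation}
With $\nu:=\sigma^2/(4m)$ and $\mu_i:=\lambda_i/(\lambda_i+\nu)$, define
$w\in\R^N$ by
\begin{equation}\label{eq:w}
 w_x:=\xi_x,\qquad
 w_{\lambda,i}:=\mu_i(\xi_{\lambda,i})_+-(-\xi_{\lambda,i})_+ .
\end{equation}
Choose $k\geq8(2\sqrt N+\bar p)$, which implies $k>24$, and let
\[
 \gamma:=k(1+\norm d^2)/\sigma,\qquad
 G:=\col(-\gamma w,\varphi(d),-\sigma).
\]
For a parameter $\beta\geq0$, the state evolves according to
\begin{equation}\label{eq:algorithm}
 \col(\dot z,\dot a,\dot\sigma)
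 =\alpha(t)\max\{1,\beta/\norm G\}\,G,
\end{equation}
from $z(0)=a(0)=z_0$ and $\sigma(0)=1$. The right side involves only $g$
and the gradients of $f$ and $g_i$ at the current and initial points. It
is locally Lipschitz in the state on the domain $\sigma>0$,
$\lambda_i>-\nu$.

When $\xi$ and $d$ are small, $z$ approximates one step from $a$ of
Rockafellar's proximal method of multipliers \cite{rockafellar1976}, with
step size $1/(\kappa\sigma)$. The anchor is a filtered copy of $z$, as in
\cite{you2020}, with a vanishing weight, as in \cite{suh2023,bot2024}. The
saturation bounds its effect on the errors without any knowledge of the
solution. The term with $\beta$ is a normalization in the spirit of
\cite{cortes2006}. Damping each multiplier by a factor that vanishes with
it, and cancelling the cross terms in an energy built from the errors,
are ideas taken from \cite{source}.

\section{Performance analysis}\label{sec:analysis}
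The first result covers existence, the prescribed bounds, and convergence.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:approx} hold, let $z_0\in Z$
and $\rho_\ell\in\mathcal P_T$ satisfy \eqref{eq:initial}, and let
$\eta,\alpha$ satisfy \eqref{eq:rate}. Then \eqref{eq:algorithm} has a
unique maximal classical solution, defined on some interval
$[0,T^\star)$, and $\lambda(t)\geq0$. If $\beta=0$ or $\K=\emptyset$, then
$T^\star=T$. In all cases:
\begin{enumerate}
\item For all $\ell$ and all $t\in[0,T^\star)$,
\begin{equation}\label{eq:envelope}
 e_\ell(z(t))\leq\sigma(t)^2e_\ell(z_0)+\eta\sqrt{\sigma(t)}
 <\rho_\ell(t).
\end{equation}
\item As $t\to T^\star$, the scale $\sigma$ and all errors tend to zero.
If $\mathcal X^\star$ is nonempty and bounded, then
$\dist(x(t),\mathcal X^\star)\to0$.
\item If $\K\neq\emptyset$, then $z(t)$ and $a(t)$ converge to a single
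point $z^\star\in\K$. If moreover $\beta=0$, then
$\norm{\dot z(t)}/\alpha(t)$ is bounded and tends to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
We first study the autonomous system
\begin{equation}\label{eq:auto}
 z'=-\gamma w,\qquad a'=\varphi(d),\qquad\sigma'=-\sigma,
\end{equation}
where a prime denotes differentiation in an auxiliary time $\tau$. Thus
$\sigma=e^{-\tau}$. The time $t$ is restored in the last step.

\emph{Local solution.}
System \eqref{eq:auto} has a unique maximal solution on some
$[0,\tau_{\max})$. Along it,
\[
 \lambda_i'=-\frac{\gamma(\xi_{\lambda,i})_+}{\lambda_i+\nu}\lambda_i
 +\gamma(-\xi_{\lambda,i})_+,
\]
and variation of constants shows that $\lambda_i\geq0$. Hence $z\in Z$ and
$0\leq\mu_i<1$.

\emph{Lyapunov derivative.}
Let $W:=\xi^\top w$, that is,
\[
 W=\norm{\xi_x}^2+\sum_i
 \bigl(\mu_i(\xi_{\lambda,i})_+^2+(-\xi_{\lambda,i})_+^2\bigr).
\]
Then $\norm w^2\leq W$. At $\tau=0$ we have $\xi_x=0$ and
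$\xi_{\lambda,i}=(2+s_i(x_0)/\kappa)(1-h_i)\geq0$, where either $h_i=1$ or
$\mu_i=0$. Therefore $W(0)=0$. The functions $\xi$ and $W$ are locally
Lipschitz in $\tau$, and the following relations hold almost everywhere.
If $D$ is the diagonal Jacobian of $\varphi$ at $d$, then
\begin{align*}
 \tfrac12W'&=w^\top\xi'+\tfrac12\textstyle\sum_i\mu_i'(\xi_{\lambda,i})_+^2,\\
 \xi'&=\Gamma+\xi-(I+D)\varphi(d)-2\sigma p,\\
 \Gamma&:=(F(z))'/(\kappa\sigma)+\sigma(p(z))'+Dz',\\
 \mu_i'&=(1-\mu_i)^2\lambda_i'/\nu+2\mu_i(1-\mu_i).
\end{align*}
Monotonicity of $F$ and $p$, applied to difference quotients, gives
$\Gamma^\top z'\geq\norm{z'}^2/(1+\norm d^2)$. Equivalently,
$w^\top\Gamma\leq-k\norm w^2/\sigma$. With
$b:=\norm{\varphi(d)}+\sigma\bar p$, this yields
\[
 w^\top\xi'\leq-k\norm w^2/\sigma+W+2b\sqrt W .
\]
Consider an index with $\xi_{\lambda,i}>0$. Then
$\lambda_i'\leq-k\mu_i\xi_{\lambda,i}/\sigma$, so
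$-kw_{\lambda,i}^2/\sigma+\frac12\mu_i'\xi_{\lambda,i}^2$ is at most
\[
 -\frac k\sigma\mu_i\xi_{\lambda,i}^2
 \Bigl[\mu_i+(1-\mu_i)^2\frac{\xi_{\lambda,i}}{2\nu}\Bigr]
 +\mu_i\xi_{\lambda,i}^2 .
\]
If $\xi_{\lambda,i}\geq2\nu$, the bracket is at least $3/4$. Otherwise
the bracket is nonnegative and $\mu_i\xi_{\lambda,i}^2\leq4\nu^2$. For
every other component, $w_j^2=\xi_jw_j$. Since $4m\nu^2\leq\sigma^4/4$,
summing over the components gives
\[
 \tfrac12W'\leq-\frac{3k}{4\sigma}\Bigl(W-\frac{\sigma^4}4\Bigr)
 +2W+2b\sqrt W .
\]
For $V:=W/\sigma^2$ this reads
\[
 \sigma V'\leq-\tfrac32kV+\tfrac38k\sigma^2+6\sigma V+4b\sqrt V .
\]
Using $6\sigma\leq k/4$ and $4b\sqrt V\leq kV/4+16b^2/k$, we obtain
\begin{equation}\label{eq:V}
 \sigma V'\leq-k\bigl(V-\tfrac38\sigma^2-16b^2/k^2\bigr).
\end{equation}
The choice of $k$ gives $b\leq k/8$. As $V(0)=0$, it follows that
\begin{equation}\label{eq:tube}
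 V\leq1,\qquad\norm{z'}\leq k(1+\norm d^2)\sqrt V .
\end{equation}

\emph{Error bounds.}
Put $\pi_i:=(\xi_{\lambda,i}-2\sigma)_+$ and
$\zeta:=\xi-\col(0,\pi)-\sigma p$. From $W\leq\sigma^2$,
\begin{equation}\label{eq:components}
 \norm{\xi_x}\leq\sigma,\qquad
 -\sigma\leq\xi_{\lambda,i}-\pi_i\leq2\sigma .
\end{equation}
If $\pi_i>0$, then $\mu_i\xi_{\lambda,i}^2\leq\sigma^2$ forces
$\mu_i\leq1/4$. In that case
$\lambda_i=\nu\mu_i/(1-\mu_i)\leq2\nu\mu_i$, so
$\lambda_i\xi_{\lambda,i}^2\leq2\nu\sigma^2$ and
$\lambda_i\xi_{\lambda,i}\leq\nu\sigma$. Thus \eqref{eq:xi} becomes
\begin{equation}\label{eq:identity}
 \begin{gathered}
 F(z)=\kappa\sigma\bigl(\zeta+\col(0,\pi)-\varphi(d)\bigr),\\
 \norm\zeta\leq C\sigma,\quad\pi\geq0,\quad
 \lambda^\top\pi\leq\sigma,\quad\lambda_i\pi_i^2\leq1 .
 \end{gathered}
\end{equation}
Reading \eqref{eq:xi} by components, with \eqref{eq:offset} and
\eqref{eq:components}, gives
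\begin{align*}
 |r_j|&\leq\sigma^2|r_j(z_0)|+3\kappa\sigma,\\
 g_i^+&\leq\sigma^2g_i^+(x_0)+5\kappa\sigma,\\
 s_i&\leq\sigma^2s_i(x_0)h_i
 +\kappa\sigma\bigl(\pi_i+2h_i+(-\varphi(d_{\lambda,i}))_+\bigr).
\end{align*}
Let $\theta\in\{\frac12,1\}$. Then $\lambda_i^\theta\pi_i\leq1$ and
$\lambda_i^\theta h_i\leq\lambda_{0,i}^\theta$. The term
$(-\varphi(d_{\lambda,i}))_+$ is at most $2$, and it vanishes unless
$\lambda_i<a_{\lambda,i}\leq\lambda_{0,i}+2\tau$. Since
$u^\theta\leq1+u$ for $u\geq0$,
\[
 \lambda_i^\theta s_i\leq\sigma^2\lambda_{0,i}^\theta s_i(x_0)
 +\kappa\sigma(5+4\lambda_{0,i}+4\tau).
\]
The last parenthesis is at most $(8+4\norm{\lambda_0})e^{\tau/2}$, so the
last term is at most $\eta\sqrt{\sigma/m}$. The case $\theta=1$ bounds
$\lambda_is_i$. The case $\theta=\frac12$ and the triangle inequality in
$\R^m$ bound $\sqrt S$. Altogether,
\begin{equation}\label{eq:decay}
 e_\ell(z)\leq\sigma^2e_\ell(z_0)+\eta\sqrt\sigma
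 \qquad\text{for all }\ell .
\end{equation}

\emph{Continuation.}
Suppose that $\tau_{\max}<\infty$. Then $a$ is bounded. To bound $z$, we
average two monotonicity inequalities, a device from the study of ranges
of monotone operators \cite{brezis1976}. Let
$\delta:=\kappa e^{-\tau_{\max}}/2$. Assumption~\ref{ass:approx} provides
$\hat z\in Z$ with $\norm{r(\hat z)}+\norm{g^+(\hat x)}\leq\delta$. For
$z\in Z$ we have $F(\hat z)^\top z\geq-\delta\norm z$ and
$F(z_0)^\top z\geq F_0^\top z$. With
$y:=\sigma^2z_0+(1-\sigma^2)\hat z\in Z$, inequality \eqref{eq:monotone}
at $z_0$ and at $\hat z$ therefore gives
\[
 F(z)^\top(z-y)\geq\sigma^2F_0^\top z-\delta\norm z-C .
\]
On the other hand, \eqref{eq:offset}, \eqref{eq:components}, and
$\lambda_ih_i\leq\lambda_{0,i}$ imply
$\zeta^\top z\leq\sigma F_0^\top z/\kappa+\norm z+C$. Also
$\pi^\top(\lambda-y_\lambda)\leq1$, and \eqref{eq:sat} gives
$\varphi(d)^\top(z-y)\geq2\norm z-C$. By \eqref{eq:identity},
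\[
 F(z)^\top(z-y)\leq\sigma^2F_0^\top z-\kappa\sigma\norm z+C .
\]
Since $\kappa\sigma\geq2\delta$, the two estimates bound $z$. The state
then stays in a compact subset of the domain, contrary to maximality.
Hence $\tau_{\max}=\infty$. By \eqref{eq:decay}, all errors tend to zero
and every cluster point of $z$ lies in $\K$.

\emph{Convergence without multipliers.}
Let $\mathcal X^\star$ be nonempty and bounded, and fix
$\bar x\in\mathcal X^\star$. Convexity of $\Lag(\cdot,\lambda)$ gives
$f(x)-f^\star\leq r^\top(x-\bar x)+\lambda^\top s$. Hence
$\Phi:=\max\{0,f-f^\star,g_1,\ldots,g_m\}$ satisfies
$\Phi(x)\leq o(1)(1+\norm x)$ as $\tau\to\infty$. This convex function has
the compact zero set $\mathcal X^\star$, so it grows at least linearly.
Thus $x$ is bounded, $\Phi(x)\to0$, and
$\dist(x,\mathcal X^\star)\to0$.

\emph{Convergence to a KKT pair.}
Let $\K\neq\emptyset$. For $\bar z\in\K$, \eqref{eq:monotone} gives
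$F(z)^\top(z-\bar z)\geq-\lambda^\top g(\bar x)\geq0$. By
\eqref{eq:identity},
\begin{equation}\label{eq:fejer}
 \varphi(d)^\top(z-\bar z)\leq C\sigma(1+\norm{z-\bar z}),
\end{equation}
with $C$ independent of $\bar z$. Let $U:=\frac12\norm{a-\bar z}^2$. From
\eqref{eq:sat} and \eqref{eq:fejer}, for large $\tau$,
\[
 U'\leq-\tfrac12\varphi(d)^\top d+C\sigma(1+U).
\]
Because $\sigma$ is integrable, $U$ has a finite limit and the nonnegative
function $\varphi(d)^\top d$ is integrable. With $a$ bounded,
\eqref{eq:sat} and \eqref{eq:fejer} give $2\norm d\leq C+C\sigma\norm d$.
So $d$ is bounded, and by \eqref{eq:tube} so is $d'$. Barbalat's lemma now
gives $d\to0$. Let $z^\star\in\K$ be a cluster point of $z$, and hence of
$a$. For $\bar z=z^\star$ the limit of $U$ must be zero. Thus
$a\to z^\star$ and $z\to z^\star$.

To estimate the velocity, note that
$16b^2/k^2\leq\norm d^2+\sigma^2/2$. By \eqref{eq:V}, the function
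$Q:=V-2\norm d^2$ satisfies
\begin{align*}
 \sigma Q'&\leq-kQ-k\norm d^2+k\sigma^2+C\sigma\norm d\\
 &\leq-kQ+C\sigma^2 .
\end{align*}
Hence $\sigma(Q/\sigma^2)'\leq-(k-2\sigma)Q/\sigma^2+C$, so $Q/\sigma^2$
is bounded above. Together with \eqref{eq:tube}, this gives
\begin{equation}\label{eq:speed}
 \norm G+\norm{d'}\leq C(\norm d+\sigma).
\end{equation}
In particular, $G$ is bounded and tends to zero.

\emph{Return to the time $t$.}
Along the solution of \eqref{eq:auto}, define
\begin{equation}\label{eq:H}
 H(\tau):=\int_0^\tau\frac{du}{\max\{1,\beta/\norm{G(u)}\}}\leq\tau .
\end{equation}
Composing that solution with $\tau(t):=H^{-1}(A(t))$ solves
\eqref{eq:algorithm} up to
\[
 T^\star:=\sup\{t<T:A(t)<H(\infty)\}.
\]
As $t\to T^\star$ we have $\tau\to\infty$ and $\sigma\to0$, so the
solution is maximal. It is unique by local Lipschitz continuity. Since
$\tau(t)\geq A(t)$, \eqref{eq:rate} and \eqref{eq:decay} give
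\eqref{eq:envelope}. If $\beta=0$, then $T^\star=T$ and
$\dot z=\alpha z'$, which completes item~3.

It remains to show that $T^\star<T$ implies $\K\neq\emptyset$. In that
case $\beta>0$ and $H(\infty)<\infty$, so
$\min\{1,\norm{\varphi(d)}/\beta\}$ is integrable in $\tau$. As $\varphi$
is bounded, $a'=\varphi(d)$ is integrable. Then $a$ converges and $d\to0$
along a sequence, so $z$ has a cluster point. This point lies in $\K$.
\end{proof}

\begin{remark}\label{rem:source}
In the setting of \cite[Theorem~1]{source}, $\K\neq\emptyset$, $T=\infty$,
and the performance functions have bounded logarithmic derivatives. Take
$\beta=0$, a constant $\alpha$, and any admissible constant bounds on the
products $\lambda_is_i$. Theorem~\ref{thm:main} then gives the same
prescribed bounds, bounded states, vanishing errors, and bounded,
vanishing velocities. In addition, the errors decay exponentially and
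$\lambda(t)$ converges even if the optimal multiplier is not unique.
\end{remark}

\section{Exact arrival at an optimizer}\label{sec:arrival}
The second result treats the case $\beta>0$, $\K\neq\emptyset$, in which
the solution ends early because the problem has been solved exactly. Two
published facts are used.

(F1) \cite{hoffman1952}: If $P=\{y\geq0:My=c\}$ is nonempty, there is a
constant $C$ such that $\dist(y,P)\leq C\norm{My-c}$ for all $y\geq0$.

(F2) \cite[Theorem~3.2]{stepanov2017}: Let $\Theta$ be a curve in a
finite-dimensional space with an arbitrary norm $|\cdot|$, defined on a
possibly unbounded interval. Suppose that it is self-contracted, meaning
that $|\Theta(u_3)-\Theta(u_2)|\leq|\Theta(u_3)-\Theta(u_1)|$ whenever
$u_1\leq u_2\leq u_3$. If $\Theta$ is bounded, it has finite length.

\begin{theorem}\label{thm:arrival}
In the setting of Theorem~\ref{thm:main}, let $\K\neq\emptyset$.
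\begin{enumerate}
\item For every $\beta\geq0$, the trajectory $(z,a,\sigma)$ has finite
length.
\item If $\beta>0$, then $T^\star<T$, and $\dot z$, $\dot a$,
$\dot\sigma$ are bounded on $[0,T^\star)$. Holding the state at its limit
from the time $T^\star$ at which $\sigma$ reaches zero gives a Lipschitz
trajectory with $e_\ell(z(t))<\rho_\ell(t)$ on $[0,T)$ and
\[
 z(t)=z^\star\in\K\qquad\text{for all }t\geq T^\star .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Length does not depend on the parametrization, so we use \eqref{eq:auto}.
By \eqref{eq:speed}, item~1 follows once $\norm{d_\lambda}$ and
$\norm{d_x}$ are shown to be integrable. Write
$z^\star=\col(x^\star,\lambda^\star)$. Choose $\tau_1$ such that
$\norm d\leq1$ on $[\tau_1,\infty)$, and work on this interval. There
$a'=d$, and \eqref{eq:identity} reads
\begin{equation}\label{eq:late}
 r=\kappa\sigma(\zeta_x-d_x),\qquad
 g(x)=\kappa\sigma(d_\lambda-\zeta_\lambda-\pi).
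\end{equation}

\emph{Distance to the multiplier set.}
Consider the polyhedron
\[
 \mathcal M^\star:=\{y\geq0:r(x^\star,y)=0,\ y^\top g(x^\star)=0\}.
\]
It contains $\lambda^\star$, and
$\{x^\star\}\times\mathcal M^\star\subset\K$. Since $z$ is bounded,
\eqref{eq:identity} and \eqref{eq:late} bound $\norm r$, $\norm{g^+(x)}$,
and $-\lambda^\top g(x)$ above by $C\sigma$. As $x^\star$ minimizes
$\Lag(\cdot,\lambda^\star)$,
\[
 \Lag(x,\lambda)=\Lag(x,\lambda^\star)+(\lambda-\lambda^\star)^\top g(x)
 \geq f(x^\star)-C\sigma .
\]
The function
$\psi(y):=\Lag(y,\lambda)-\Lag(x,\lambda)-r^\top(y-x)$ is nonnegative by
convexity, and the last estimate gives
$\psi(x^\star)\leq\lambda^\top g(x^\star)+C\sigma$. Because
$\lambda^\top g(x^\star)\leq0$, both $\psi(x^\star)$ and
$|\lambda^\top g(x^\star)|$ are at most $C\sigma$.

Choose $L$, independent of $\tau$, that exceeds both
$\norm{\nabla\psi(x^\star)}$ and the Lipschitz constant of $\nabla\psi$ on
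the unit ball about $x^\star$. Evaluating $\psi\geq0$ at
$x^\star-\nabla\psi(x^\star)/L$ gives
$\norm{\nabla\psi(x^\star)}^2\leq2L\psi(x^\star)$. Since
$\nabla\psi(x^\star)=r(x^\star,\lambda)-r$, we get
$\norm{r(x^\star,\lambda)}\leq C\sqrt\sigma$. By (F1),
\begin{equation}\label{eq:hoffman}
 \dist(\lambda,\mathcal M^\star)\leq Ce^{-\tau/2}.
\end{equation}

\emph{Dual length.}
Let $\Pi$ be the orthogonal projector onto the span of
$\mathcal M^\star-\lambda^\star$. The vector
$v:=(I-\Pi)(a_\lambda-\lambda^\star)$ satisfies
\[
 v'=(I-\Pi)d_\lambda=-v+(I-\Pi)(\lambda-\lambda^\star).
\]
The last term is $O(e^{-\tau/2})$ by \eqref{eq:hoffman}. Hence so are $v$
and $(I-\Pi)d_\lambda$.

For the remaining component we use an interior-point argument of Moreau
\cite{moreau1978}. Take $\bar\lambda$ in the relative interior of
$\mathcal M^\star$, and $\varrho>0$ such that the closed relative ball of
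radius $\varrho$ about $\bar\lambda$ lies in $\mathcal M^\star$. Put
$\bar z:=\col(x^\star,\bar\lambda)$. Apply \eqref{eq:fejer} to the KKT
pair formed by $x^\star$ and
$\bar\lambda-\varrho\Pi d_\lambda/\norm{\Pi d_\lambda}$, or to $\bar z$ if
$\Pi d_\lambda=0$. This gives
\[
 \varrho\norm{\Pi d_\lambda}\leq C\sigma-d^\top(z-\bar z)
 \leq C\sigma-\tfrac12(\norm{a-\bar z}^2)' .
\]
Integrating and adding the two components,
\begin{equation}\label{eq:dual}
 \int_{\tau_1}^\infty\norm{d_\lambda}\,d\tau<\infty .
\end{equation}
By Fubini's theorem, the continuous function
\[
 \Delta(\tau):=e^{-\tau/2}+\norm{d_\lambda(\tau)}
 +\int_\tau^\infty\! e^{(\tau-u)/4}\norm{d_\lambda(u)}\,du
\]
is integrable as well. For $u\geq\tau$ it satisfies
\begin{equation}\label{eq:Delta}
 \sqrt{\sigma(\tau)}+\norm{d_\lambda(\tau)}+\int_\tau^u\norm{d_\lambda}
 \leq e^{(u-\tau)/4}\Delta(\tau).
\end{equation}

\emph{An almost nonincreasing value.}
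Define
\[
 \Psi:=\Lag(x,\lambda)/\kappa
 +\tfrac\sigma2\bigl(\norm{d_x}^2-\norm{d_\lambda}^2\bigr).
\]
Using \eqref{eq:late} and $d'=z'-d$, we find
\[
 \Psi'/\sigma=\zeta_x^\top x'-(\zeta_\lambda+\pi)^\top\lambda'
 +\tfrac32\bigl(\norm{d_\lambda}^2-\norm{d_x}^2\bigr).
\]
Here $z'$ is bounded, $\norm\zeta\leq C\sigma$, and
$-\pi^\top\lambda'=\gamma\pi^\top w_\lambda\leq\gamma W\leq C\sigma$.
Therefore
\begin{equation}\label{eq:Psidot}
 \Psi'\leq\tfrac32\sigma\bigl(\norm{d_\lambda}^2-\norm{d_x}^2\bigr)
 +C\sigma^2 .
\end{equation}
By \eqref{eq:speed} and Gr\"onwall's inequality, there is a fixed
$\theta\in(0,1]$ such that, on every interval $[u,u+\theta]$, the vector
$d$ differs from $d(u)$ by at most $\frac14(\norm{d(u)}+\sigma(u))$.
Suppose that $\norm{d_\lambda(u)}\geq\norm{d_x(u)}$. Then
$\norm{d(u)}\leq2\norm{d_\lambda(u)}$, so
$\norm{d_\lambda}\geq\frac12\norm{d_\lambda(u)}-\frac14\sigma(u)$ on that
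interval. Integrating and using \eqref{eq:Delta}, for any
$\tau\in[\tau_1,u]$,
\[
 \norm{d_\lambda(u)}\leq\frac{\sigma(u)}2
 +\frac2\theta\int_u^{u+\theta}\!\norm{d_\lambda}
 \leq Ce^{(u-\tau)/4}\Delta(\tau).
\]
If instead $\norm{d_\lambda(u)}<\norm{d_x(u)}$, the first term on the
right of \eqref{eq:Psidot} is negative. Since
$\sigma(u)=\sigma(\tau)e^{\tau-u}$, both cases give
$\Psi'(u)\leq C\sigma(\tau)e^{(\tau-u)/2}\Delta(\tau)^2$. Consequently,
\begin{equation}\label{eq:Psi}
 \Psi(u)\leq\Psi(\tau)+C\sigma(\tau)\Delta(\tau)^2,\qquad u\geq\tau .
\end{equation}

\emph{An angle inequality.}
Fix $u\geq\tau$. We bound $J:=\Lag(x(u),\lambda(\tau))/\kappa$ from both
sides. Convexity in $x$, with \eqref{eq:late} at time $\tau$, gives
\begin{multline*}
 J\geq\Psi(\tau)+\sigma(\tau)\bigl[\tfrac12\norm{d_x(\tau)}^2\\
 -d_x(\tau)^\top(x(u)-a_x(\tau))-C\sigma(\tau)\bigr].
\end{multline*}
Next, $\Lag$ is affine in $\lambda$, and
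$(\lambda(u)-\lambda(\tau))^\top\pi(u)\leq\sigma(u)$. So \eqref{eq:late}
at time $u$ gives
\begin{align*}
 J&\leq\Psi(u)+\sigma(u)\bigl[\tfrac12\norm{d_\lambda(u)}^2\\
 &\qquad\qquad+(\lambda(\tau)-\lambda(u))^\top d_\lambda(u)
   +C\sigma(u)\bigr]\\
 &\leq\Psi(u)+\sigma(u)
 \bigl[\tfrac12\norm{\lambda(\tau)-a_\lambda(u)}^2+C\sigma(u)\bigr].
\end{align*}
Now $\lambda(\tau)-a_\lambda(u)=d_\lambda(\tau)-\int_\tau^ud_\lambda$.
Hence \eqref{eq:Delta} and \eqref{eq:Psi} yield
$J\leq\Psi(\tau)+C\sigma(\tau)\Delta(\tau)^2$. Comparing the two bounds on
$J$, we find $c>0$ such that, for all $u\geq\tau\geq\tau_1$,
\begin{equation}\label{eq:angle}
 2d_x(\tau)^\top(x(u)-a_x(\tau))
 \geq\norm{d_x(\tau)}^2-c^2\Delta(\tau)^2 .
\end{equation}

\emph{Primal length.}
The equation $a_x'=x-a_x$ gives
\[
 a_x(u)-a_x(\tau)=\int_\tau^ue^{\omega-u}
 \bigl(x(\omega)-a_x(\tau)\bigr)\,d\omega .
\]
If $\norm{d_x(\tau)}\geq c\Delta(\tau)$, then \eqref{eq:angle} implies
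$a_x'(\tau)^\top(a_x(u)-a_x(\tau))\geq0$ for every $u\geq\tau$. Otherwise
$\norm{a_x'(\tau)}<c\Delta(\tau)$. Thus, for fixed $u$, the Lipschitz
function $\tau\mapsto\norm{a_x(u)-a_x(\tau)}$ has derivative at most
$c\Delta(\tau)$ almost everywhere on $[\tau_1,u]$. Put
$B(\tau):=c\int_{\tau_1}^\tau\Delta$, which is increasing and bounded.
Then
\[
 \norm{a_x(u)-a_x(\tau)}+|B(u)-B(\tau)|
\]
is nonincreasing in $\tau\in[\tau_1,u]$. In other words, the bounded curve
$(a_x,B)$ is self-contracted in $\R^n\times\R$ with the norm
$(y,\omega)\mapsto\norm y+|\omega|$. By (F2) it has finite length, so
$\norm{d_x}=\norm{a_x'}$ is integrable. With \eqref{eq:dual} and
\eqref{eq:speed},
\[
 \Lambda:=\int_0^\infty\norm G\,d\tau<\infty,
\]
which is item~1.

\emph{Arrival.}
Let $\beta>0$. By \eqref{eq:H}, $H(\infty)\leq\Lambda/\beta<\infty$. Since
$A(t)\to\infty$ as $t\to T$, we have $T^\star<T$. The speed in
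\eqref{eq:algorithm} equals $\alpha(t)\max\{\norm G,\beta\}$. It is
bounded, because $G$ is bounded and $\alpha$ is continuous on
$[0,T^\star]$. The prescribed bounds hold before $T^\star$ by
\eqref{eq:envelope}, and all errors are zero from $T^\star$ on.
\end{proof}

\begin{remark}
To impose a deadline $T<\infty$ together with $C^1$ performance functions,
one may take any $\beta>0$ and
\[
 \alpha(t):=\frac1{T-t}
 +2\max_\ell\bigl(-\dot\rho_\ell(t)/\rho_\ell(t)\bigr)_+ .
\]
The singularity at $T$ is never reached when $\K\neq\emptyset$. By
comparison, \cite[Theorem~2 and Remark~2]{source} guarantee a positive
tolerance at the deadline and need a known curvature bound and a known
Slater point.
\end{remark}

\section{Examples and limitations}\label{sec:examples}
The examples below are analytical; no simulations are reported.

\subsection{Necessity of the solvability hypotheses}
Suppose that some curve in $Z$, produced by any method, satisfies bounds
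that tend to zero as $t\to T$. Then Assumption~\ref{ass:approx} holds. If
the curve is bounded, any of its cluster points lies in $\K$. Together
with the two theorems, this gives the following characterization under
Assumption~\ref{ass:convex}:
\begin{itemize}
\item All admissible specifications can be met if and only if
Assumption~\ref{ass:approx} holds.
\item For $T<\infty$, they can all be met with bounded velocity if and
only if $\K\neq\emptyset$.
\end{itemize}
The same algorithm \eqref{eq:algorithm}, with $\beta>0$, succeeds in both
cases.

For $f(x)=x+x^2$ and $g(x)=x^2$, the optimizer $x^\star=0$ has no
multiplier. Theorem~\ref{thm:main} still enforces every admissible
specification and gives $x(t)\to0$. Theorem~\ref{thm:arrival} covers every
solvable linear or convex quadratic program, however degenerate. Affine
equalities may be written as pairs of inequalities, since no Slater point
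is needed.

\subsection{The form of the complementarity error}
The product $\lambda_is_i$ in \eqref{eq:errors} cannot be replaced by
$\lambda_i|g_i|$. Let $f(x)=\frac12(x-2)^2$, $g(x)=x$, and
$z_0=\col(2,0)$. Initially $r=0$ and $\lambda|g|=0$, so the constant bound
$\frac12$ is admissible for both. Any continuous path to the optimizer
$x^\star=0$ passes through $x=1$. There $|r|=|\lambda-1|<\frac12$ forces
$\lambda|g|>\frac12$.

\subsection{Cost of the guarantees}
The algorithm has $N+1$ more states than that of \cite{source}. The speed
bound in Theorem~\ref{thm:arrival} depends on the problem and is not
computed here. Some dependence is unavoidable, as arrival by time $T$
requires a speed of at least $\dist(z_0,\K)/T$.

Although the velocity is bounded, the gain
$k(1+\norm d^2)\dot\tau/(\kappa\sigma^2)$ that multiplies $F$ is in general
not, so the results presuppose exact evaluations. This gain can be kept
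bounded when $\K\neq\emptyset$, $T=\infty$, and $\inf\rho_\ell>0$ for all
$\ell$, as in \cite{source}. Indeed, take $\beta=0$ and
$\alpha(t)=c/(2+2ct)$. Then \eqref{eq:rate} holds for large $c$, and
$\dot\tau/\sigma^2=c/2$.

\section{Conclusion}
For smooth convex programs, one explicit first-order flow enforces
arbitrary continuous bounds on the individual KKT errors whenever the
stationarity and feasibility errors can be made arbitrarily small. When a
KKT pair exists, the flow reaches one before any deadline with bounded
velocity. Explicit bounds on the path length, and versions that tolerate
sampling and noisy gradients, remain open.

\end{document}
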